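# How many patches are needed to certify a finite nondominated set in multi-objective mixed-integer convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patch decomposition methods for multi-objective mixed-integer convex problems use linear relaxations to skip integer assignments that do not contribute to the nondominated set. We study how far this can succeed when the nondominated set is finite, with at most $N$ points. Fix $p\ge2$ objectives, $m\ge2$ integer variables and $n$ continuous variables. For $n\ge p$, the worst-case number of patches in which one has to linearize to certify the nondominated set up to a tolerance is $\Theta(N^{\min\{\lfloor p/2\rfloor,\,2^{m-1}-1\}})$. For arbitrary $n$, the exponent is within absolute constant factors of $\min\{p,2^m,m(n+m)\}$. The lower bounds that exceed order $N$ also hold for every enclosure algorithm that learns the functions patch by patch. They use instances whose variable and objective ranges grow with $N$. The upper bounds assert that suitable linearization points exist.

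**Key Words:** multi-objective optimization, mixed-integer optimization, enclosure, outer approximation, lower bounds

**Mathematics subject classifications (MSC 2010):** 90C11, 90C29, 90C60, 52A35

## 1 Introduction

A multi-objective mixed-integer convex optimization problem has the form

$$\min_x\ f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad x\in X:=X_C\times X_I. \tag{MOMICP}$$

Here $f\colon\mathbb R^{n+m}\to\mathbb R^p$ and $g\colon\mathbb R^{n+m}\to\mathbb R^q$ have convex, continuously differentiable components. The set $X_C\subseteq\mathbb R^n$ is a compact box, and $X_I=[l_I,u_I]\cap\mathbb Z^m$ is finite. We allow $n=0$. Fixing an integer assignment $z\in X_I$ leaves a continuous convex problem, called a patch.

Decompositions into patches are used in [6, 11, 17]. The HyPaD algorithm of Eichfelder and Warnow [11] also collects linearizations from the patches it has handled. These define a mixed-integer linear relaxation, which bounds all other patches at once. The purpose is to avoid a full enumeration when only a few assignments contribute to the nondominated set. The finiteness proof in [11], however, allows every assignment to be considered. We ask for the best possible guarantee in terms of the size of the nondominated set.

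For a single objective the answer is known. Doignon's theorem [9] leads to optimality certificates consisting of at most $2^m$ points [2, 3]. Exponential growth in $m$ is unavoidable for outer approximation [13] and for general first-order methods [4]. For fixed $m$, the certificate thus has bounded size. Quantitative versions of Doignon's theorem treat a polyhedron with a given number of integer points [1], and the number of constraints needed is then sublinear in that number [7].

With several objectives, one has to show that the region below each local upper bound contains no attainable point. A set of $N$ points has $O(N^{\lfloor p/2\rfloor})$ local upper bounds, and this is tight [5, 15, 16]; see [8] for $p=3$. Combined with [2, 3], this suggests certificates with $O(N^{\lfloor p/2\rfloor})$ patches, which is the best estimate we can derive from earlier work. Counting local upper bounds gives no lower bound on the number of patches, because one linearization can serve many of them. For a linear problem it serves all of them.

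In this paper we consider problems with at most $N$ nondominated points, where $n$, $m\ge2$ and $p\ge2$ are fixed. For $n\ge p$ we show that the worst-case number of patches in a smallest certificate has exact order

$$N^{\min\{\lfloor p/2\rfloor,\ 2^{m-1}-1\}}.$$

In this range, linearly many patches always suffice if and only if $p\le3$ or $m=2$. With few continuous variables a third restriction appears, and in general the exponent is of order $\min\{p,2^m,m(n+m)\}$. For pure integer problems it equals $\lfloor p/2\rfloor$ as long as $p\le (m-3)^2/2$, but it never exceeds $m(m+1)$. We do not determine the exact exponent for all $n<p$.

The superlinear lower bounds hold for HyPaD with any rule for choosing assignments, and for every other algorithm that accesses the functions patch by patch. They require ranges that grow with $N$. To the best of our knowledge, they are the first lower bounds on the number of patches that are superlinear in $N$ in fixed dimensions. The upper bounds concern the existence of certificates, and we make no claim about the effort of finding them.

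Section 2 fixes the notation and the computational model, and Section 3 treats local upper bounds. We construct small certificates in Section 4 and hard instances in Section 5. Section 6 combines both into the main result. Section 7 gives two examples, the second of which explains why we assume a finite nondominated set.

## 2 Notations and Definitions

Inequalities between vectors and convexity of vector-valued maps are understood componentwise. We write $[k]=\{1,\dots,k\}$, $e$ for the all-ones vector, $x=(x_C,x_I)$, and $\bar X:=X_C\times[l_I,u_I]$. Points of $\mathbb R^n\times\mathbb Z^m$ are called mixed-integer points.

The feasible set $S$ of (MOMICP) is assumed to be nonempty. The nondominated set $\mathcal N$ consists of the minimal elements of $f(S)$, and their feasible preimages are the efficient solutions. Since $S$ is compact, $f(S)\subseteq\mathcal N+\mathbb R^p_+$. We say that $y$ strictly dominates $y'$ if $y<y'$.

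**Definition 2.1** ([10]) *Finite sets $L,U\subseteq\mathbb R^p$ define an enclosure if $\mathcal N\subseteq(L+\mathbb R^p_+)\cap(U-\mathbb R^p_+)$. Its width is the maximum of $\min_i(u_i-l_i)$ over all $l\in L$ and $u\in U$ with $l\le u$.*

For a set $\mathcal X$ of linearization points, the relaxation used in [11] is

$$\begin{aligned}\min_{x,\eta}\ \eta\quad\text{s.t.}\quad & f_i(\hat x)+\nabla f_i(\hat x)^\top(x-\hat x)\le\eta_i &&\forall i\in[p],\ \hat x\in\mathcal X,\\ & g_j(\hat x)+\nabla g_j(\hat x)^\top(x-\hat x)\le0 &&\forall j\in[q],\ \hat x\in\mathcal X,\\ & x\in X,\ \eta\in\mathbb R^p.\end{aligned}\tag{R($\mathcal X$)}$$

**Definition 2.2** *Let $\varepsilon>0$. A finite set $\mathcal X\subseteq X$ is an $\varepsilon$-certificate if $\eta+\varepsilon e\in\mathcal N+\mathbb R^p_+$ for every feasible point $(x,\eta)$ of* (R($\mathcal X$)). *It uses the patch $z$ if $\hat x_I=z$ for some $\hat x\in\mathcal X$.*

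*For fixed $n,m,p$, let $V(N)$ be the least number with the following property: for every $\varepsilon>0$, every instance with $|\mathcal N|\le N$ has an $\varepsilon$-certificate that uses at most $V(N)$ patches.*

Infeasible assignments count as patches here. The number $q$ of constraints and the boxes are unrestricted.

**Definition 2.3** *A patch-based algorithm receives $X$, $\varepsilon$ and a box $B$ with $f(S)\subseteq\operatorname{int}(B)$. It learns about $f$ and $g$ only through visits. A visit to $z\in\mathbb Z^m$ reveals $f$ and $g$ on $\{x\mid\|x_I-z\|_\infty\le1/2\}$. For every instance, the algorithm has to return an enclosure of width at most $\varepsilon$. If it is randomized, it has to do so with probability at least $2/3$.*

One visit pays for arbitrarily many subproblems and gradients on a patch, and solving (R($\mathcal X$)) is free. Hence HyPaD, started from any given initial point, is patch-based. It visits only the assignments that it handles.

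Besides Helly's theorem, we use two classical results.

**Theorem 2.4** (Doignon [9]) *If finitely many convex subsets of $\mathbb R^m$ have no common integer point, then some at most $2^m$ of them have no common integer point.*

**Theorem 2.5** (Khinchine's flatness theorem, see [14]) *For each $m$ there is a number $w_m$ with the following property. If $1\le d\le m$ and $K\subseteq\mathbb R^d$ is nonempty, compact, convex and contains no integer point, then $\max_Kc^\top x-\min_Kc^\top x\le w_m$ for some primitive vector $c\in\mathbb Z^d$.*

## 3 Local upper bounds

In this section and the next, let $|\mathcal N|\le N$. We use the local upper bounds of [16], with $\infty$ in place of the upper corner of the initial box.

**Definition 3.1** *A local upper bound of a finite set $Y\subseteq\mathbb R^p$ is a maximal vector $u\in(\mathbb R\cup\{\infty\})^p$ such that no $y\in Y$ satisfies $y<u$. Its support is $\operatorname{supp}(u):=\{i\mid u_i<\infty\}$.*

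Let $\mathcal U$ be the set of local upper bounds of $\mathcal N$. No $x\in S$ satisfies $f(x)<u$ for some $u\in\mathcal U$. Every $y\notin\mathcal N+\mathbb R^p_+$ satisfies $y<u$ for some $u\in\mathcal U$. Therefore $\mathcal X$ is an $\varepsilon$-certificate as soon as, for every $u\in\mathcal U$,

$$\text{(R($\mathcal X$)) has no feasible point with }\eta\le u-\varepsilon e. \tag{3.1}$$

**Theorem 3.2** ([5, 15], see [16]) *For fixed $h$, a set of at most $N$ points in $\mathbb R^h$ has $O(N^{\lfloor h/2\rfloor})$ local upper bounds.*

Fix one efficient solution for each nondominated point. By maximality, for $u\in\mathcal U$ and $i\in\operatorname{supp}(u)$ one of these solutions $x^i$ satisfies

$$f_i(x^i)=u_i,\qquad f_j(x^i)<u_j\quad\text{for all }j\ne i. \tag{3.2}$$

We call the $x^i$ the defining solutions of $u$. The next lemma is the parity argument known from [9] and [19].

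**Lemma 3.3** *Let $u\in\mathcal U$. No convex combination $\sum_i\lambda_ix^i_I$ with all $\lambda_i<1$ is integral. In particular, the vectors $x^i_I$ are pairwise distinct modulo $2$, and $|\operatorname{supp}(u)|\le2^m$.*

*Proof.* Otherwise $x=\sum_i\lambda_ix^i$ is feasible, and convexity and (3.2) give $f(x)<u$. The remaining claims follow by considering midpoints. □

## 4 Certificates with few patches

For $\hat x\in X$ and $v\in(\mathbb R\cup\{\infty\})^p$, consider the points $x\in\bar X$ at which the linearization of $f$ in $\hat x$ is at most $v$ and that of $g$ is at most $0$. Let $Q(\hat x,v)$ be the set of their parts $x_I$. This is a possibly empty polytope. It contains $x_I$ in each of two cases:

- $x\in S$ and $f(x)\le v$;
- $(x,\eta)$ is feasible for (R($\mathcal X$)), $\eta\le v$ and $\hat x\in\mathcal X$.

Part (i) of the following lemma is the argument of [12, Lemma 1]. Part (ii) is a version of the certificates in [2, 3]. No constraint qualification is needed.

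**Lemma 4.1** *Let $K\subseteq\mathbb R^m$ be convex, and assume that no $x\in S$ with $x_I\in K$ satisfies $f(x)\le v$.*

*(i) For each $z\in K\cap X_I$ there is $\hat x\in X$ with $\hat x_I=z$ and $z\notin Q(\hat x,v)$.*

*(ii) There is a set $\mathcal X\subseteq X$ of at most $2^m$ points, all with integer part in $K$, such that* (R($\mathcal X$)) *has no feasible point with $x_I\in K$ and $\eta\le v$.*

*Proof.* (i) Let $\varphi$ be the maximum of the functions $g_j$ and of the functions $f_i-v_i$ with $v_i<\infty$. Let $\hat x$ minimize $\varphi$ on $X_C\times\{z\}$. By assumption, $\varphi(\hat x)>0$. Suppose that all linearizations of these functions were nonpositive at some $x\in X_C\times\{z\}$. Then each function attaining the maximum at $\hat x$ would have a negative derivative in direction $x-\hat x$. This contradicts the choice of $\hat x$.

(ii) If $K\cap X_I=\emptyset$, take $\mathcal X=\emptyset$. Otherwise the finitely many convex sets $K\cap Q(\hat x,v)$ from (i) have no common integer point, and Theorem 2.4 applies. □

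Local upper bounds with the largest possible support require no patches other than contributing ones.

**Lemma 4.2** *Let $u\in\mathcal U$ with $|\operatorname{supp}(u)|=2^m$, and let $\varepsilon>0$. Then (3.1) holds for a finite set $\mathcal X$ that uses only the patches of the defining solutions of $u$.*

*Proof.* Indices $i,j$ range over $\operatorname{supp}(u)$, and we put $z^i:=x^i_I$. Decreasing $\varepsilon$ strengthens the claim, so we may assume $f_i(x^j)\le u_i-\varepsilon$ for all $i\ne j$.

No $x\in S$ with $x_I=z^i$ has $f_i(x)<u_i$. Otherwise, by (3.2), a short step from $x^i$ towards $x$ would give a feasible point with $f<u$. We may thus apply Lemma 4.1(i) to $K=\{z^i\}$ and the vector $v^i$ whose only finite entry is $v^i_i=u_i-\varepsilon$. This gives a point $\hat x^i$ such that $Q_i:=Q(\hat x^i,v^i)$ misses $z^i$. Moreover, $Q_i$ contains $z^j$ for all $j\ne i$. Choose an open halfspace $O_i\supseteq Q_i$ with $z^i$ on its boundary. It suffices to show that $O:=\bigcap_iO_i$ contains no integer point.

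Assume the contrary, and choose an integer point $z\in O$ of minimal distance to $\Pi:=\operatorname{conv}\{z^i\mid i\in\operatorname{supp}(u)\}$. By Lemma 3.3, the $z^i$ represent all classes modulo $2$. Hence $(z+z^j)/2$ is integral for some $j$. This midpoint lies in $O$, because $z^j$ lies in the closure of each $O_i$. Its distance to $\Pi$ is at most half that of $z$, so $z\in\Pi$. Since no $z^i$ belongs to $O$, this contradicts Lemma 3.3. □

**Theorem 4.3** *For $m,p\ge2$ we have $V(N)=O(N^{\min\{\lfloor p/2\rfloor,\,2^{m-1}-1\}})$, with a constant depending only on $m$ and $p$.*

*Proof.* By Lemma 4.2, all $u\in\mathcal U$ with support of size $2^m$ together need at most $N$ patches. Every other $u$ has a support $J$ with $|J|\le\min\{p,2^m-1\}$. Its restriction $u_J$ is a local upper bound of the projection of $\mathcal N$ to the coordinates in $J$. By Theorem 3.2, there are $O(N^{\lfloor|J|/2\rfloor})$ such vectors for each $J$. For each of them, Lemma 4.1(ii) with $K=\mathbb R^m$ and $v=u-\varepsilon e$ yields (3.1) using at most $2^m$ patches. □

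So far we have paid for each local upper bound separately. We now share patches between them by branching on lattice hyperplanes, as in Lenstra's algorithm [18]. The point is that each branching step depends on only a few entries of $u$.

**Theorem 4.4** *There is a constant $c_m$, depending only on $m$, such that*

$$V(N)\le c_m(pN+1)^{m(2n+m+1)}.$$

*Proof.* A flat is the affine hull of a nonempty subset of $\mathbb Z^m$. For a flat $A$, $u\in\mathcal U$ and $J\subseteq\operatorname{supp}(u)$, put

$$C_J(u,A):=\{x\in\bar X\mid x_I\in A,\ g(x)\le0,\ f_i(x)\le u_i-\varepsilon\ \text{for } i\in J\}.$$

A split of $A$ consists of an affine function $c\colon A\to\mathbb R$ with $c(A\cap\mathbb Z^m)=\mathbb Z$ and integers $\gamma<\gamma'\le\gamma+w_m+2$. We say that the split fits the pattern $(J,u_J)$ if $\gamma<c(x_I)<\gamma'$ on $C_J(u,A)$.

We first claim that, if $d:=\dim A\ge1$, every $u\in\mathcal U$ has a pattern with $|J|\le2(n+d)$ that is fitted by some split. Let $C:=C_{\operatorname{supp}(u)}(u,A)$.

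If $C=\emptyset$, Helly's theorem in $\mathbb R^n\times A$ gives a set $J$ with $|J|\le n+d+1\le 2(n+d)$ and $C_J(u,A)=\emptyset$. Then any split fits.

If $C\ne\emptyset$, its projection to $A$ is compact, convex and contains no integer point. After identifying $A\cap\mathbb Z^m$ with $\mathbb Z^d$, Theorem 2.5 gives a split with $\gamma<c(x_I)<\gamma'$ on $C$. The sets $C_{\{i\}}(u,A)$ and the halfspace $c(x_I)\le\gamma$ have empty intersection. By Helly's theorem, so do at most $n+d+1$ of them, and the halfspace is among these because $C\ne\emptyset$. Thus $n+d$ objectives enforce $c(x_I)>\gamma$. Likewise, $n+d$ objectives enforce $c(x_I)<\gamma'$. This proves the claim.

We now build $\mathcal X$ together with families $\mathcal F_d$ of $d$-dimensional flats, starting from $\mathcal F_m=\{\mathbb R^m\}$. For $d=m,\dots,1$, consider each $A\in\mathcal F_d$ and each pattern with $|J|\le2(n+d)$ that is fitted by a split of $A$. Fix one such split and do the following.

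1. Add the flats $\{z\in A\mid c(z)=t\}$ to $\mathcal F_{d-1}$ for all integers $\gamma<t<\gamma'$.
2. Let $v_i=u_i-\varepsilon$ for $i\in J$ and $v_i=\infty$ otherwise. Add to $\mathcal X$ the points from Lemma 4.1(ii) for $K=\{z\in A\mid c(z)\le\gamma\}$ and for $K=\{z\in A\mid c(z)\ge\gamma'\}$.

Finally, for each $A\in\mathcal F_0$ and $u\in\mathcal U$, add the points from Lemma 4.1(ii) for $K=A$ and $v=u-\varepsilon e$. This last step uses at most $|\mathcal F_0|$ patches.

Let $u\in\mathcal U$ and $A\in\mathcal F_d$. By the claim and induction on $d$, (R($\mathcal X$)) has no feasible point with $x_I\in A$ and $\eta\le u-\varepsilon e$. For $d=m$ this is (3.1).

Each finite entry $u_i$ takes one of at most $N$ values. Hence at most $(pN+1)^{2(n+d)}$ patterns are considered for each $A\in\mathcal F_d$. Each creates at most $w_m+1$ flats and $2^{m+1}$ linearization points. Since $\sum_{d=1}^m2(n+d)=m(2n+m+1)$, the bound follows. □

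## 5 Hiding integer assignments

Our hard instances have many almost feasible points, each of which would change the nondominated set if it were feasible. We first reduce their construction to a geometric task.

**Definition 5.1** *Let $W\subseteq\mathbb R^{n+m}$ be a polytope, $M$ the set of its mixed-integer points, and $F\colon\mathbb R^{n+m}\to\mathbb R^p$ convex. A nonempty set $E\subseteq M$ hides a set $H\subseteq M\setminus E$ if the following hold.*

*(i) The points of $H$ are vertices of $W$ with pairwise distinct integer parts, and $E$ lies in the convex hull of the other vertices.*

*(ii) Some affine function $\sigma$ satisfies $\sigma\ge1$ on $E$ and $\sigma=0$ on $M\setminus E$.*

*(iii) For $x\in M\setminus E$, there is $x'\in E$ with $F(x')<F(x)$ if and only if $x\notin H$.*

**Lemma 5.2** *Assume that $E$ hides $H$, and let $\varepsilon>0$. Then there is an instance of* (MOMICP) *whose efficient solutions all lie in $E$ and which has the following properties for every $h\in H$.*

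*(a) Every $\varepsilon$-certificate uses the patch $h_I$.*

*(b) Every deterministic patch-based algorithm visits $h_I$. Every randomized one does so with probability at least $1/3$.*

*Proof.* Since the objectives can be scaled, it suffices to treat one value $\varepsilon>0$. Choose the boxes so that $W\subseteq\bar X$. By (ii), both $E$ and $M\setminus E$ are compact. Fix a smooth function $\beta\colon\mathbb R^m\to[0,1]$ with $\beta(0)=1$ and support in $[-\frac14,\frac14]^m$. Put $\beta_h(x):=\beta(x_I-h_I)$. There is $\delta_0>0$ such that $\|x\|_2^2-t\beta_h(x)$ is convex for all $t\in[0,\delta_0]$ and $h\in H$.

We start with the constraints. For $h\in H$, choose an affine function $\ell_h$ with $\ell_h(h)=1$ and $\ell_h\le0$ at all other vertices of $W$. With $\Gamma>\max_W\|x\|_2^2$, put

$$G(x):=\|x\|_2^2-\Gamma+\sum_{h\in H}(\Gamma-\|h\|_2^2)\max\{0,\ell_h(x)\}^2 .$$

This function is convex and continuously differentiable. By (i), it vanishes on $H$ and is negative on $E$. Choose $\delta\in(0,\delta_0]$ with $G+\delta\le0$ on $E$. The constraints are $G+\delta\le0$ and the linear inequalities that describe $W$. Then $E\subseteq S\subseteq M\setminus H$, and $S\setminus E$ is compact.

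Next we define the objectives. By (iii) and compactness, there is $\mu>0$ such that every $x\in S\setminus E$ has some $x'\in E$ with $F(x')+\mu e\le F(x)$. Choose $\gamma>0$ with $\gamma(1+\max_E\sigma)<\mu$. Mollifying $F$ preserves convexity. We can therefore choose a smooth convex map $\tilde F$ and $\nu>0$ such that each component of $\tilde F+\nu\|x\|_2^2e$ differs from that of $F$ by at most $\gamma/4$ on $W$. Put

$$f(x):=\tilde F(x)+\nu\|x\|_2^2\,e+\gamma\sigma(x)\,e,\qquad \varepsilon:=\min\{\gamma/4,\ \nu\delta_0/2\}.$$

By the choice of $\gamma$, the image of each $x\in S\setminus E$ is strictly dominated by a point of $f(E)$. Thus all efficient solutions lie in $E$. For $h\in H$ and $x'\in E$, condition (iii) gives an index $i$ with $F_i(h)\le F_i(x')$, and hence $f_i(h)\le f_i(x')-\gamma/2$. Consequently,

$$f(h)+\varepsilon e\notin\mathcal N+\mathbb R^p_+. \tag{5.1}$$

Now fix $h\in H$ and define two modified instances. The first replaces $G+\delta$ by $G+\delta-\delta\beta_h$. The second, in addition, replaces $f$ by $f-2\varepsilon\beta_he$. Both are convex and continuously differentiable. They agree with the original instance wherever $\|x_I-h_I\|_\infty>1/4$, and $h$ is feasible for both. We choose $B$ large enough for all these instances.

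(a) Suppose $\mathcal X$ does not use $h_I$. Then the original instance and the first modification have the same relaxation (R($\mathcal X$)). So $(h,f(h))$ is feasible for it, and by (5.1) the set $\mathcal X$ is not an $\varepsilon$-certificate.

(b) The first modification has a nondominated point $y=f(x)\le f(h)$. By (5.1) we have $x\notin S$, so $x_I=h_I$. Hence $y-2\varepsilon e$ is attainable in the second modification. An enclosure for both would contain bounds $u\ge y$ and $l\le y-2\varepsilon e$, so its width would be at least $2\varepsilon$.

A run that does not visit $h_I$ proceeds identically on all three instances, and its output is wrong for one of the two modifications. This cannot happen for a deterministic algorithm. For a randomized one it has probability at most $\frac13+\frac13$. □

We will prescribe $F$ separately on several faces.

**Lemma 5.3** *Let $W_1,\dots,W_s$ be pairwise disjoint nonempty faces of a polytope $W$, and let $F^1,\dots,F^s$ be convex maps from the ambient space to $\mathbb R^p$. Then some convex map on the ambient space agrees with $F^i$ on $W_i$ for every $i$.*

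*Proof.* Choose affine functions $\rho_i$ that vanish on $W_i$ and are positive on $W\setminus W_i$. Each $\rho_i$ is bounded away from zero on the other faces $W_j$. Take the componentwise maximum of the maps $F^i-\Lambda\rho_ie$ for large $\Lambda$. □

Fix an integer $R\ge2$. For $a\in\mathbb R^D$ and $v\in\mathbb R^{2D}$, put

$$\theta(a):=(a_1^2,-a_1,\dots,a_D^2,-a_D),\qquad\psi_a(v):=\sum_{i=1}^D(v_{2i-1}+2a_iv_{2i}).$$

For $a\in[R]^D$, the linear function $\psi_a$ has positive coefficients, and

$$\psi_a(\theta(a'))-\psi_a(\theta(a))=\|a'-a\|_2^2. \tag{5.2}$$

**Definition 5.4** *An $(n,d,D)$-system consists of a polytope $W\subseteq\mathbb R^{n+d}$ and a convex map $F\colon\mathbb R^{n+d}\to\mathbb R^{2D}$ with the following properties.*

*(i) The vertices of $W$ are mixed-integer points $x^a$, $a\in[R]^D$, with pairwise distinct integer parts.*

*(ii) For each $a\in[R]^D$, the mixed-integer points $x\in W$ with $F(x)\le\theta(a)$ form exactly the set $\{x^a\}$.*

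By (5.2), two coordinates suffice to encode one entry of $a$. The next lemma shows that each further integer variable allows almost all coordinates to be used again. These coordinates force a point to lie close to a face, and integrality then forces it onto that face. Define

$$\kappa(n,d):=\Big\lfloor\frac n2\Big\rfloor+\sum_{i=0}^{d-2}\Big\lfloor\frac{n+i}2\Big\rfloor .$$

**Lemma 5.5** *For $d\ge1$ and every integer $0\le D\le\kappa(n,d)$ there is an $(n,d,D)$-system.*

*Proof.* For $d=1$ we have $2D\le n$. Let the continuous part of $x^a$ be $\theta(a)$, padded with zeros, and choose distinct integers as integer parts. Let $F$ be the projection to the first $2D$ coordinates. By (5.2), $x^a$ is the unique minimizer of $\psi_a\circ F$ on the convex hull $W$ of these points. This proves (i) and (ii).

Now let $d\ge2$, and let $(W',F')$ be an $(n,d-1,D')$-system with vertices $x^a$. It suffices to construct an $(n,d,k+D')$-system for every integer $k$ with $0\le 2k\le n+d-2$.

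Write the points of the old space as $(v,y)$, where $y$ is the last integer coordinate. Vectors $\theta(b)$ with $b\in[R]^k$ are padded with zeros where necessary, and $\psi_b$ acts on the first $2k$ entries of $v$. Choose a positive integer $\Delta$ with $W'\subseteq[-\Delta,\Delta]^{n+d-1}$, and put $s:=2\Delta+1$. Number the vectors $b\in[R]^k$ by distinct integers $j_b$. For a positive integer $T$, to be chosen below, define

$$\tau_b(v,y):=\big(v+T\theta(b),\ \ y+sj_b,\ \ 2j_by+sj_b^2\big),\qquad W:=\operatorname{conv}\bigcup_b\tau_b(W').$$

The map $\tau_b$ is affine and injective, and $\tau_b(x)$ is mixed-integer if and only if $x$ is.

The function $\rho_b(v,y,w):=w-2j_by+sj_b^2$ takes integer values at mixed-integer points. A direct calculation gives

$$\rho_b(\tau_{b'}(v,y))=s(j_{b'}-j_b)^2+2(j_{b'}-j_b)y. \tag{5.3}$$

For $(v,y)\in W'$, this is $0$ if $b'=b$ and at least $1$ otherwise. Thus the sets $\tau_b(W')=\{x\in W\mid\rho_b(x)=0\}$ are pairwise disjoint faces of $W$, and the vertices of $W$ are the points $x^{(b,a)}:=\tau_b(x^a)$. The ranges of $y$ on different faces are disjoint, so (i) holds.

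By (5.3), there is a number $\Gamma$, independent of $T$, with $\rho_b\le\Gamma$ on $W$ for all $b$. Put $C:=k\Delta(1+2R)$, so that $|\psi_b|\le C$ on $[-\Delta,\Delta]^{2k}$. Choose $T>2C\Gamma$.

The first $2k$ components of $F$ are $(v_i-\Delta)/T$ for $i\in[2k]$. By Lemma 5.3, the other components can be chosen convex and equal to $F'\circ\tau_b^{-1}$ on each face $\tau_b(W')$. Then $F(x^{(b,a)})\le\theta(b,a)$.

Conversely, let $x=(v,y,w)\in W$ be mixed-integer with $F(x)\le\theta(b,a)$. Write $x$ as a convex combination of points of the faces $\tau_{b'}(W')$, and let $\omega$ be the total weight of those with $b'\ne b$. By (5.2) and the first $2k$ inequalities,

$$T\psi_b(\theta(b))+T\omega-C\ \le\ \psi_b(v)\ \le\ T\psi_b(\theta(b))+C .$$

Hence $\omega\le2C/T$, and so $0\le\rho_b(x)\le\omega\Gamma<1$. Since $\rho_b(x)$ is an integer, it is zero. Therefore $x=\tau_b(x')$ for a mixed-integer point $x'\in W'$. The remaining inequalities read $F'(x')\le\theta(a)$, which gives $x'=x^a$. □

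It remains to hide the $R^D$ vertices of a system by about $DR$ points. We use $D$ staircases in disjoint pairs of objectives. This is the usual arrangement for producing many local upper bounds, see [15].

**Theorem 5.6** *Let $1\le d\le m-1$, and let $D$ be an integer with*

$$1\le D\le\min\{\lfloor p/2\rfloor,\ 2^{m-1}-2^{d-1},\ \kappa(n,d)\}.$$

*For all $N\ge4D$ and $\varepsilon>0$, there is an instance with at most $N$ efficient solutions on which every $\varepsilon$-certificate uses at least $(N/(2D))^D$ patches. Every deterministic patch-based algorithm makes at least that many visits. Every randomized one makes at least a third of that many in expectation.*

*Proof.* We may assume $p=2D$, since repeating a component of $F$ does not affect Definition 5.1. Let $R:=\lfloor N/D\rfloor-1\ge N/(2D)$. Take an $(n,d,D)$-system $(W_0,F^0)$ and embed it in $\mathbb R^{n+m}$ by setting the last $m-d$ integer coordinates to zero. Let $H$ be its vertex set. Replace $F^0_{2i-1}$ by $\max\{F^0_{2i-1},1\}$ and $F^0_{2i}$ by $\max\{F^0_{2i},-R\}$. This does not change the sets $\{F^0\le\theta(a)\}$ for $a\in[R]^D$.

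There are $2^{m-1}-2^{d-1}$ vectors in $\{0,1\}^{m-1}$ whose last $m-d$ entries are not all zero. Choose distinct such vectors $s^1,\dots,s^D$, and define

$$W_i:=\{x\mid x_C=0,\ x_I=(t,s^i),\ 0\le t\le R\},\qquad W:=\operatorname{conv}(W_0\cup\dots\cup W_D).$$

On $W$, the last $m-d$ integer coordinates lie in $[0,1]$. Fixing them to zero gives the face $W_0$. Fixing them to another binary vector gives a face spanned by some of the segments $W_i$. On that face, the integer coordinates $2,\dots,d$ also lie in $[0,1]$, and fixing them to binary values leaves at most one segment. Hence $W_0,\dots,W_D$ are pairwise disjoint faces that contain all mixed-integer points of $W$.

Let $E$ be the set of mixed-integer points of $W_1\cup\dots\cup W_D$. Then $|E|=D(R+1)\le N$. Conditions (i) and (ii) of Definition 5.1 hold, with $\sigma$ the sum of the last $m-d$ coordinates.

By Lemma 5.3, there is a convex map $F$ that equals $F^0$ on $W_0$ and satisfies, on $W_i$,

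$$F_{2i-1}=t^2,\qquad F_{2i}=-(t+1),\qquad F_j=-R-1\quad\text{for all other }j.$$

For $x\in W_0$, no point of $F(E)$ strictly dominates $F(x)$ if and only if

$$F_{2i-1}(x)\le t^2\quad\text{or}\quad F_{2i}(x)\le-(t+1)\qquad\text{for all }i\in[D],\ t\in\{0,\dots,R\}. \tag{5.4}$$

If $F(x)\le\theta(a)$ with $a\in[R]^D$, the first alternative holds for $t\ge a_i$ and the second for $t<a_i$.

Conversely, assume (5.4). The first alternative fails for $t=0$. It holds for $t=R$, because the second fails there. Let $a_i\in[R]$ be the least $t$ for which it holds. Then (5.4) with $t=a_i-1$ gives $F_{2i}(x)\le-a_i$, so $F(x)\le\theta(a)$.

By Definition 5.4, a mixed-integer point of $W_0$ therefore satisfies (5.4) exactly when it lies in $H$. Thus $E$ hides $H$. Since $|H|=R^D$, Lemma 5.2 completes the proof. □

## 6 Main result

We now combine the two previous sections. The implied constants may depend on $n$, $m$ and $p$.

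**Theorem 6.1** *Fix $m\ge2$, $p\ge2$ and $n\ge0$, and let $N\to\infty$.*

*(i) If $n\ge p$, then*

$$V(N)=\Theta\big(N^{\min\{\lfloor p/2\rfloor,\ 2^{m-1}-1\}}\big).$$

*(ii) For every $n$, put $\alpha:=\min\{p,\,2^m,\,m(n+m)\}$. Then $V(N)=\Omega(N^{\alpha/48})$ and $V(N)=O(N^{2\alpha})$.*

*(iii) If $n=0$, then $V(N)=O(N^{m(m+1)})$ for every $p$, and $V(N)=\Theta(N^{\lfloor p/2\rfloor})$ for $p\le(m-3)^2/2$.*

*Proof.* All upper bounds follow from Theorems 4.3 and 4.4.

For the lower bound in (i), apply Theorem 5.6 with $d=1$, using $\kappa(n,1)=\lfloor n/2\rfloor\ge\lfloor p/2\rfloor$.

For (iii), take $d=m-1$. The assumption on $p$ gives

$$\lfloor p/2\rfloor\le\lfloor(m-3)^2/4\rfloor=\kappa(0,m-1)\le2^{m-2}.$$

For (ii), we first show $V(N)\ge N$. Take the objectives $t^2$ and $-t$, repeated as necessary, for one integer variable $t\in[N]$, with all other variables fixed. If the patch $t$ is not used, the relaxation attains $(t^2-1,-t)$. Thus every patch is needed when $\varepsilon<1$.

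Together with Theorem 5.6 for $d=m-1$, this gives a lower bound with exponent

$$\min\{\lfloor p/2\rfloor,\ 2^{m-2},\ \max\{1,\kappa\}\},\qquad \kappa:=\kappa(n,m-1).$$

From the definition of $\kappa$ we obtain

$$\kappa\ge\frac{(m-1)n}{2}+\frac{m^2-7m+8}{4}\ge\frac{m(n+m)}8-5.$$

Hence $\max\{1,\kappa\}\ge(\kappa+5)/6\ge m(n+m)/48$, and the exponent is at least $\alpha/48$. □

The factor $1/48$ only serves to cover small dimensions. For example, for $n=0$ and sufficiently many objectives, the lower and upper exponents are $m^2/4$ and $m^2$, up to terms of order $m$. Closing this gap remains open.

## 7 Examples

**Example 1** We describe the superlinear case with the fewest objectives and integer variables. Let $p=n=4$, $m=3$, $d=1$ and $D=2$. The hidden points are

$$x_C=(a_1^2,-a_1,a_2^2,-a_2),\qquad x_I=(Ra_1+a_2,\,0,\,0),\qquad a\in[R]^2 .$$

All efficient solutions belong to the $2R+2$ assignments $(t,1,0)$ and $(t,0,1)$ with $t\in\{0,\dots,R\}$. Nevertheless, HyPaD has to handle all $R^2$ hidden assignments, none of which contributes to the nondominated set.

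**Example 2** For infinite nondominated sets, one might hope for a bound in terms of the number of contributing patches. No such bound exists, even for $p=n=m=2$. Let

$$H:=\{(\theta(a),a,0)\mid a\in[R]\},\qquad E:=\operatorname{conv}\{(\theta(b/2),0,1)\mid b=2,\dots,2R\}.$$

Put $W:=\operatorname{conv}(H\cup E)$ and $F(x):=x_C$, and let $\sigma$ be the last coordinate. Conditions (i) and (ii) of Definition 5.1 hold. By (5.2), no point of $F(E)$ strictly dominates $\theta(a)$ for $a\in[R]$.

Every other point of $M\setminus E$ has an image $\sum_a\lambda_a\theta(a)$, a convex combination with all $\lambda_a<1$. Put $t:=\sum_a\lambda_aa\in(1,R)$. Let $\chi$ be the piecewise linear interpolant of the square function at the multiples of $1/2$. It is convex and is not affine on any interval of length one, so $\chi(t)<\sum_a\lambda_aa^2$. For $t'$ slightly larger than $t$, the point $(\chi(t'),-t')\in F(E)$ therefore strictly dominates this image.

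Thus $E$ hides $H$. For every $R\ge 2$, Lemma 5.2 gives a bi-objective instance with a single contributing patch on which every deterministic patch-based algorithm visits at least $R$ other assignments.
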